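# Exploration and Policy Optimization in POMDPs with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in partially observable Markov decision processes (POMDPs) with actions in $[0,1]^d$. The main tractable classes, $m$-step revealing and $m$-step decodable POMDPs, have been analyzed for $A$ discrete actions, where exploration costs a factor $A^m$. Discretizing therefore puts the window length $m$ into the exponent of the accuracy. We show that this is avoidable. When the latent transitions are $\beta$-Hölder in the action, an $\epsilon$-optimal policy can be learned from $\epsilon^{-2-d/\beta}$ episodes, up to logarithms, for every fixed $m$. The result holds for a finite model class with arbitrarily many observations, and also for a completely unknown tabular POMDP. We prove that the exponent is optimal and determine, up to an additive constant independent of $m$, the power of $\log(1/\epsilon)$ that the window costs. We also show that the minimax regret exponent for $m\ge2$ is $(2\beta+d)/(3\beta+d)$.

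## 1 Introduction

Sequential decisions are often made without seeing the state of the system. A physician adjusts a dose using laboratory values that only partly describe the patient. A robot chooses torques from noisy sensors. Learning under partial observability is intractable in general, but it becomes tractable when a short window of $m$ observations is sufficiently informative about the hidden state [4, 6, 12, 13].

This theory has been developed for finitely many actions, although doses and torques are continuous. Its algorithms explore by taking $m$ random actions and pay a factor $A^m$ to transfer what they learn to other policies. A factor of at least $A^{m-1}$ is necessary [5, 12]. With Lipschitz transitions, a grid of $A\approx\epsilon^{-d}$ actions thus leads to a sample complexity of order $\epsilon^{-2-md}$. If the model is entirely unknown, its number of parameters contributes another factor of $A$. This leaves open what the correct rate is, and whether its exponent must grow with the window.

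We show that the correct exponent is $2+d/\beta$, the same as for a single fully observed decision. In Sec. 2 we introduce a kernel estimator that evaluates policies from $m$ random actions. In Sec. 3 we bound its bias and variance. In Sec. 4 we give the exploration algorithm and its sample complexity and regret. In Sec. 5 we give matching lower bounds. Full proofs are in the Appendix.

## 2 Evaluation Methodology

### 2.1 Problem Setup and Notation

A model $\theta$ has horizon $H$, at most $S$ latent states at each step, and a finite observation space $\mathcal O$ with $|\mathcal O|\ge2$. The initial state has law $\mu$. At step $h$, the state $s_h$ emits an observation $o_h$. If $h<H$, the learner then chooses $a_h\in[0,1]^d$ and the state moves according to the column-stochastic matrix $P_h(a_h)$. We write $E_h(o)$ for the diagonal matrix of the probabilities of emitting $o$. The return is a known function $R(o_{1:H})\in[0,1]$.

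Randomization does not increase the optimal value, so we take a policy to be a map $a_h=\pi(o_{1:h})$. Its value is $V^\theta(\pi)=\mathbb E^\theta_\pi[R]$. The true model $\theta^*$ belongs to a known class $\Theta$, and a superscript $*$ refers to $\theta^*$. A policy $\pi$ is $\epsilon$-optimal if $V^*(\pi)\ge\sup_{\pi'}V^*(\pi')-\epsilon$. For a given policy $\pi$ and a prefix $\tau\in\mathcal O^{h-1}$, let
$$x^\theta_\tau(s)=\Pr\nolimits^\theta_\pi(o_{1:h-1}=\tau,\ s_h=s),\qquad x_\tau=x^*_\tau .$$

A *test* of length $k$ at step $h$ sees $o_h,\dots,o_{h+k-1}$ in turn. It chooses the $k-1$ intervening actions from the observations it has seen so far, and ends with a payoff in $[-1,1]$ that is a function of its observations. For a test $u$, the vector $u^\theta$ lists its expected payoff from each starting state $s_h$. A *randomized test* is a finite mixture of tests. For a signed vector $x$ on the states at step $h$, define
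$$\|x\|^\theta_{h,k}=\sup\{\langle u^\theta,x\rangle: u\text{ is a test of length }k\text{ at step }h\}.$$

The matrix norm $\|\cdot\|$ is the $\ell_1\to\ell_1$ operator norm. Constants $C,c$ depend only on $d$ and the smoothness parameters $\beta,L$, and may change from line to line.

### 2.2 Related Work

Jin et al. [8] gave a sample-efficient algorithm for single-step revealing POMDPs. Liu et al. [12] treated $m$-step revealing POMDPs, and Efroni et al. [6] treated $m$-step decodable ones. These classes were later unified through predictive state representations [4, 13, 18]. Our Assumption 2 is a variant of the B-stability condition of [4]. All these bounds depend on the number of actions. Chen et al. [5] proved lower bounds for finite actions, including $T^{2/3}$ regret. Our regret lower bound adapts their combination lock with a costly revealing action.

Under partial observability, continuous actions have been handled for special structures, such as linear-Gaussian systems [17] and quantum measurements [14]. With observed states there are results for contextual bandits [11], linearly embeddable actions [1], and low-rank MDPs that are Hölder in the action [3]. We know of no earlier minimax rate for revealing or decodable POMDPs with nonparametric dependence on the action.

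Kallus and Zhou [10] evaluate a single continuous decision by replacing the indicator in inverse propensity weighting with a kernel. We use this device at each step. Kallus and Uehara [9] show that a product of such kernels over $m$ scalar actions has mean squared error of order $n^{-4/(m+4)}$. They avoid this deterioration by using an observed Markov state, which a POMDP does not provide.

We combine bandwidths by Smolyak's sparse-grid rule [16]. Our algorithm follows the optimistic elimination scheme of [7], and its value decomposition uses the link-function idea of [17]. The proofs also use barycentric spanners [2] and a low-rank decoupling argument of the kind found in [1, 15].

### 2.3 Multi-Step Kernel Estimator

Fix a policy $\pi$ and a step $h\le H-m$. A *query* is a pair $(\pi',f)$, where $\pi'$ agrees with $\pi$ before step $h$ and $f$ is a function of $o_{1:h+m}$. Its value is $\xi^\theta=\mathbb E^\theta_{\pi'}[f]$. We answer all queries from the same $n$ episodes. These follow $\pi$ before step $h$ and take independent uniform actions at steps $h,\dots,h+m-1$.

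Let $\{\phi_i\}$ be an orthonormal basis of the polynomials of degree less than $\beta$ on $[0,1]^d$, and put $K_0(b,a)=\sum_i\phi_i(b)\phi_i(a)$. Partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$. If $a$ and $b$ lie in the same cube, with lower corner $z$, set
$$K_j(b,a)=2^{jd}K_0\big(2^j(b-z),\,2^j(a-z)\big),$$
and otherwise set $K_j(b,a)=0$. Let $\Delta_0=K_0$ and $\Delta_j=K_j-K_{j-1}$. For $\mathbf j\in\{0,1,\dots\}^m$, write $|\mathbf j|=\sum_tj_t$. The estimator at resolution $J$ is
$$\hat\xi=\frac1n\sum_{i=1}^nW(b^i,a^i)\,f(o^i_{1:h+m}),\qquad W(b,a)=\sum_{|\mathbf j|\le J}\ \prod_{t=1}^m\Delta_{j_t}(b_t,a_t).$$
Here $a^i$ lists the $m$ random actions of episode $i$, and $b^i$ lists the actions that $\pi'$ prescribes for that episode's observations.

A product of kernels would keep every $\mathbf j$ with $\max_tj_t\le J$. In $W$, the $m$ steps share one resolution budget.

## 3 Evaluation Analysis

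**Assumption 1 (Smoothness).** There are known $\beta>0$ and $L\ge1$ such that the following holds. For every $\theta\in\Theta$, step $h$ and action $b$, some matrix polynomial $p$ of degree less than $\beta$ satisfies $\|P_h(a)-p(a)\|\le L\|a-b\|_\infty^\beta$ for all $a$.

This is Hölder smoothness in total variation, written in terms of the Taylor remainder. Let $B_J=\binom{J+m-1}{m-1}$ be the number of indices with $|\mathbf j|=J$.

**Theorem 1.** Under Assumption 1, if $|f(o_{1:h+m})|\le w(o_{1:h-1})\le1$, then
$$|\mathbb E\hat\xi-\xi^*|\le C^mB_J2^{-\beta J}\,\mathbb Ew,\qquad \operatorname{Var}(\hat\xi)\le\frac{v_J\,\mathbb Ew^2}{n},\qquad |W|\le v_J,$$
where $v_J=C^mB_J2^{dJ}$.

*Proof outline.* The law of the observations is multilinear in the transition matrices, so the effects of the corrections $\Delta_{j_t}$ multiply across steps. This holds even though the states are hidden. Details are in Appendix 7.1. ∎

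The window enters all our bounds through the factor
$$\Gamma_m(\eta)=C^m\Big(1+\frac{\log(1/\eta)}m\Big)^{(m-1)(1+d/\beta)}.$$
For every $\kappa>0$, this is at most $C_\kappa^m\eta^{-\kappa}$.

**Corollary 2.** In the setting of Theorem 1, let $\eta,\delta\in(0,1)$ and $n\ge\Gamma_m(\eta)\,\eta^{-2-d/\beta}\log(2/\delta)$. There is a choice of $J$, not depending on the query, such that with probability at least $1-\delta$,
$$|\hat\xi-\xi^*|\le\eta\max\big\{\eta,\sqrt{\mathbb Ew^2}\big\}.$$

## 4 Policy Optimization

Exploration requires that a short window be informative about the future.

**Assumption 2 (Stability).** There are known $1\le m<H$ and $\Lambda\ge1$ such that $\|x\|^\theta_{h,H-h+1}\le\Lambda\|x\|^\theta_{h,m}$ for every $\theta\in\Theta$, $h\le H-m$ and $x$.

This covers both standard classes.

- An *$m$-step revealing* POMDP satisfies $\|x\|^\theta_{h,m}\ge\alpha_0\|x\|_1$ for $h\le H-m+1$. It is stable with $\Lambda=1/\alpha_0$.
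- In an *$m$-step decodable* POMDP, the last $m$ observations and the actions between them determine the state. Delete the unreachable states. A long test can then stop after $m$ observations and pay its expected payoff from the decoded state. Hence $\Lambda=1$.

### 4.1 Algorithm

Start with $\Theta_1=\Theta$. In round $t$:

1. Choose $\theta_t\in\Theta_t$ and $\pi_t$ that maximize $V^\theta(\pi)$ to within $\epsilon/8$.
2. Run $\pi_t$ to obtain an estimate $\hat V$ of its value with accuracy $\epsilon/8$. If $V^{\theta_t}(\pi_t)-\hat V\le3\epsilon/4$, return $\pi_t$.
3. For each $h\le H-m$, choose a finite list of queries for $(\pi_t,h)$ and estimate them as in Sec. 2.3. Let $\Theta_{t+1}$ contain the models of $\Theta_t$ that agree with all these estimates.

The queries and tolerances are specified in Appendix 7.3.

### 4.2 Sample Complexity and Regret

**Theorem 3.** Suppose Assumptions 1 and 2 hold. Let $\epsilon,\delta\in(0,1)$ and $\epsilon'=\epsilon/(\Lambda HS^{3/2})$. With probability at least $1-\delta$, the algorithm returns an $\epsilon$-optimal policy using
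$$\tilde O\Big(SH^2\,\mathcal C\ \Gamma_m(\epsilon')\ (1/\epsilon')^{2+d/\beta}\Big)$$
episodes, in each of the following cases.

(a) $\Theta$ is finite, and $\mathcal C=\log(2|\Theta|)$.

(b) $\Theta$ consists of all models satisfying the two assumptions, and $\mathcal C=|\mathcal O|^{m+1}+H\log|\mathcal O|$.

Here $\tilde O$ hides a power of $\log(\Lambda HS/(\epsilon\delta))$ whose degree depends only on $d/\beta$.

*Proof outline.* If $\theta_t$ overestimates the value of $\pi_t$, there is a signed combination of true latent states whose response to tests $\theta_t$ cannot reproduce. Step 3 forces all surviving models to reproduce it. This can happen only $\tilde O(S)$ times at each step. Details are in Appendices 7.2 and 7.3. ∎

Part (b) does not follow from part (a) by covering. A cover of the smooth models has log-size of order $\epsilon^{-d/\beta}$, which would give the exponent $2+2d/\beta$. We avoid this by splitting step 3 in two. A regression over a large class, with bounded noise, first finds a short list of queries. Only that list is then evaluated with the high-variance kernel weights. The two costs of order $\epsilon^{-d/\beta}$ are therefore added rather than multiplied.

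**Corollary 4.** For fixed $m$, running the algorithm with $\epsilon=T^{-\beta/(3\beta+d)}$ and $\delta=1/T$, and then playing its output, has expected regret over $T$ episodes at most
$$\mathcal C\cdot\operatorname{poly}(S,H,\Lambda,\log T)\cdot T^{(2\beta+d)/(3\beta+d)}.$$

*Proof.* The regret is at most the number of episodes in Theorem 3, plus $T\epsilon+T\delta$. ∎

## 5 Lower Bounds

In this section $L$ is at least a constant depending on $d$ and $\beta$.

**Theorem 5.** Fix $m\ge1$ and let $\epsilon$ be sufficiently small. Consider algorithms that use $n$ episodes and return an $\epsilon$-optimal policy with probability at least $2/3$ in every model of a known class $\Theta$.

(a) There is a class satisfying Assumptions 1 and 2, with $H=m+1$, $\Lambda=1$, $|\mathcal O|=2$ and $S,\log|\Theta|=O_m(\log(1/\epsilon))$, for which
$$n\ge c_m\,\epsilon^{-2-d/\beta}\,\big(\log(1/\epsilon)\big)^{(m-1)(1+d/\beta)}.$$

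(b) Suppose that, in place of Assumption 1, the law of the observations is only required to be $\beta$-Hölder jointly in the action sequence. Then there is a class with the same parameters and $S=2$ for which $n\ge c_m\,\epsilon^{-2-md/\beta}$.

*Proof outline.* In (a), each action contributes a bump at a random scale, and the hidden state records the sum of the scales. Details are in Appendix 7.4. ∎

On the class in (a), both bounds of Theorem 3 exceed the lower bound by a power of $\log(1/\epsilon)$ that does not depend on $m$. Part (b) shows that the window does enter the exponent when only the observable law is smooth. The improvement in Theorem 3 therefore depends on smoothness of the hidden transitions.

**Theorem 6.** For all large $T$, there is a class satisfying Assumptions 1 and 2 with $m=2$, $S=4$, $|\mathcal O|=5$, $\Lambda=5$ and $H,\log|\Theta|=O(\log T)$, on which every algorithm has worst-case expected regret at least $cT^{(2\beta+d)/(3\beta+d)}$.

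The proof is in Appendix 7.5. Stability with window 2 implies stability with every longer window, so the exponent in Corollary 4 is optimal for every $m\ge2$.

## 6 Conclusion

We determined the sample complexity exponent for stable POMDPs with smooth continuous actions, and the regret exponent for $m\ge2$. Neither depends on the window length. The results are statistical: the algorithm is not computationally efficient, and it needs to know the smoothness. We have not optimized the powers of $S$ and $H$, and we do not know whether the factor $|\mathcal O|^{m+1}$ in Theorem 3(b) is necessary.

## 7 Appendix

### 7.1 Bias and Variance: Proofs of Theorem 1 and Corollary 2

**One step.** The functions $K_j(b,\cdot)$ and $\Delta_j(b,\cdot)$ have $L_1$ norm at most $C$ and supremum norm at most $C2^{jd}$. Also, $K_j(b,\cdot)$ reproduces polynomials of degree less than $\beta$ and is supported within distance $2^{-j}$ of $b$. Assumption 1 therefore gives
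$$\Big\|\int K_j(b,a)P_t(a)\,da-P_t(b)\Big\|\le C2^{-\beta j}.$$
So the matrices $P_t^{(j)}(b)=\int\Delta_j(b,a)P_t(a)\,da$ satisfy
$$\|P^{(j)}_t(b)\|\le C2^{-\beta j},\qquad\sum_{j\ge0}P_t^{(j)}(b)=P_t(b).\tag{1}$$

**Bias.** Given the random actions $a=(a_1,\dots,a_m)$, the probability of the observations $(\tau,o_{h:h+m})$ is
$$\mathbf 1^\top E_{h+m}(o_{h+m})\,P_{h+m-1}(a_m)\cdots E_{h+1}(o_{h+1})\,P_h(a_1)\,E_h(o_h)\,x_\tau.\tag{2}$$
Let $\xi_{\mathbf j}=\mathbb E[f\prod_t\Delta_{j_t}(b_t,a_t)]$. For a fixed observation sequence, $b$ is fixed. Integrating over $a$ thus replaces each $P_{h+t-1}(a_t)$ in (2) by $P^{(j_t)}_{h+t-1}(b_t)$. By (1), $\sum_{\mathbf j}\xi_{\mathbf j}=\xi^*$.

Every vector $x$ satisfies $\sum_o\|E_t(o)x\|_1=\|x\|_1$. Sum over the observations from last to first, alternating this identity with the bound in (1). This is valid because $b_t$ does not depend on the observations that follow it. We obtain
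$$|\xi_{\mathbf j}|\le C^m2^{-\beta|\mathbf j|}\sum_\tau w(\tau)\|x_\tau\|_1=C^m2^{-\beta|\mathbf j|}\,\mathbb Ew.$$
We have $B_{J+i}\le B_JB_i$ and $\sum_{i\ge0}B_i2^{-\beta i}=(1-2^{-\beta})^{-m}$. Summing over $|\mathbf j|>J$ now gives the bias bound.

**Variance.** We have
$$\Big\|\int|\Delta_j(b,a)\Delta_{j'}(b,a)|\,P_t(a)\,da\Big\|\le C2^{d\min(j,j')}.$$
Expand $W^2$, take absolute values, and repeat the summation above. This gives
$$\mathbb E[W^2f^2]\le C^m\,\mathbb Ew^2\sum_{|\mathbf j|,|\mathbf j'|\le J}2^{d(|\mathbf j|+|\mathbf j'|)/2}\,2^{-d\|\mathbf j-\mathbf j'\|_1/2}.$$
Bound $|\mathbf j'|$ by $J$. Then use $\sum_{\mathbf j'}2^{-d\|\mathbf j-\mathbf j'\|_1/2}\le C^m$ and $\sum_{|\mathbf j|\le J}2^{d|\mathbf j|/2}\le CB_J2^{dJ/2}$. The right side is at most $v_J\mathbb Ew^2$. Finally, $|W|\le C^m\sum_{|\mathbf j|\le J}2^{d|\mathbf j|}\le v_J$. This proves Theorem 1.

**Choice of $J$.** Take the least $J$ with $C^mB_J2^{-\beta J}\le\eta/2$. Minimality gives $2^{\beta J}\le C^mB_J/\eta$. Since $B_J2^{-\beta J/2}\le(1-2^{-\beta/2})^{-m}$, it follows that $J\le C(m+\log(1/\eta))$. The inequality $\binom pq\le(ep/q)^q$ then gives $B_J\le C^m(1+\log(1/\eta)/m)^{m-1}$. Therefore
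$$v_J\le C^mB_J^{1+d/\beta}\eta^{-d/\beta}\le\Gamma_m(\eta)\,\eta^{-d/\beta}.$$
With $\iota=\log(2/\delta)$, Bernstein's inequality bounds the error by
$$\tfrac\eta2\,\mathbb Ew+\sqrt{2v_J\,\mathbb Ew^2\,\iota/n}+2v_J\iota/n.$$
Taking $n\ge32v_J\iota/\eta^2$ proves Corollary 2, after enlarging the constant in $\Gamma_m$. ∎

### 7.2 Value Decomposition and a Counting Lemma

The polynomial in Assumption 1 is bounded by $1+L$ on the cube, so its coefficients are bounded by $C$. Consequently,
$$\|P_h(a)-P_h(b)\|\le C\|a-b\|_\infty^{\min(\beta,1)}.\tag{3}$$
A test is specified by finitely many actions and payoffs. The set of vectors $u^\theta$ is therefore compact, and suprema over tests are attained.

Taking the maximum over tests $u$ of length $m+1$ at step $h$, define
$$D_h(\theta,z;\theta',x)=\max_u\big\{\langle u^\theta,z\rangle-\langle u^{\theta'},x\rangle\big\},\qquad N_h^\theta(x)=\inf_zD_h(\theta,z;\theta^*,x).$$
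Payoffs can be negated, so $D_h$ is a seminorm in $(z,x)$. Hence $N_h^\theta$ is a seminorm, and $N^\theta_h(x)\le\|x\|_1$.

**Lemma 7.** From $\theta\in\Theta$ and $\pi$, one can construct randomized tests $\ell_\tau$ of length $m+1$ at step $h$, for all $h\le H-m$ and $\tau\in\mathcal O^{h-1}$, with the following properties. First, $|\langle\ell_\tau^*,x\rangle|\le N_h^\theta(x)$ for all $x$. Second,
$$V^\theta(\pi)-V^*(\pi)\le\Lambda D_1(\theta,\mu^\theta;\theta^*,\mu^*)+2\Lambda\sum_{h=1}^{H-m}e_h,\qquad e_h=\sum_{\tau\in\mathcal O^{h-1}}\langle\ell^*_\tau,x_\tau\rangle.$$

*Proof.* Let $V_\tau(s)$ be the expected return in $\theta$ from continuing $\pi$ after the prefix $\tau$, with $s_h=s$. This continuation is a test. For $h\le H-m$, Assumption 2 thus gives $\langle V_\tau,x\rangle\le\Lambda\|x\|^\theta_{h,m}$ for all $x$. By the separating hyperplane theorem, $V_\tau/\Lambda$ lies in the convex hull of the vectors $u^\theta$ of tests of length $m$. So there is a randomized test $g_\tau$ of length $m$ with $\Lambda g_\tau^\theta=V_\tau$. For $h=H-m+1$, let $g_\tau$ be the continuation itself, with payoff $R/\Lambda$.

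Let $g_\tau^+$ observe $o=o_h$, play $\pi(\tau,o)$, and then run $g_{(\tau,o)}$. The recursion for $V_\tau$ gives $(g_\tau^+)^\theta=g_\tau^\theta$. Let $\ell_\tau$ toss a fair coin and run either $g_\tau$, ignoring the last observation, or $g_\tau^+$ with its payoff negated. Then $\ell_\tau^\theta=0$. Hence $|\langle\ell_\tau^*,x\rangle|\le D_h(\theta,z;\theta^*,x)$ for every $z$, which is the first claim.

Put $U_h=\Lambda\sum_{\tau\in\mathcal O^{h-1}}\langle g_\tau^*,x_\tau\rangle$. Then $U_{H-m+1}=V^*(\pi)$ and $U_h-U_{h+1}=2\Lambda e_h$. Also,
$$V^\theta(\pi)-U_1=\Lambda\big(\langle g_\emptyset^\theta,\mu^\theta\rangle-\langle g_\emptyset^*,\mu^*\rangle\big)\le\Lambda D_1(\theta,\mu^\theta;\theta^*,\mu^*).$$
Summing proves the second claim. ∎

**Lemma 8.** Let $N_1,\dots,N_k$ be seminorms on $\mathbb R^S$ that are bounded by $\|\cdot\|_1$, and let $\|x_t\|_1\le1$. Suppose that $N_t(x_t)\ge\gamma$ for all $t$, and that $N_t(x_i)\le\gamma/\sqrt{2k}$ for all $i<t$. Then $2^k\le(1+2Sk/\gamma^2)^S$.

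*Proof.* This is the usual determinant argument. Choose $y_t$ with $\langle y_t,x_t\rangle=N_t(x_t)$ and $|\langle y_t,\cdot\rangle|\le N_t$. Then $\|y_t\|_\infty\le1$. Let
$$\Sigma_t=\frac{\gamma^2}{2S}I+\sum_{i<t}x_ix_i^\top.$$
We have $y_t^\top\Sigma_ty_t\le\gamma^2$, so $x_t^\top\Sigma_t^{-1}x_t\ge1$ by Cauchy–Schwarz. Thus $\det\Sigma_{t+1}\ge2\det\Sigma_t$. The claim follows because $\det\Sigma_{k+1}\le(\gamma^2/(2S)+k)^S$. ∎

### 7.3 Sample Complexity: Proof of Theorem 3

Set $\alpha=\epsilon/(4\Lambda H)$ and $\gamma=\alpha/(16S)$. Let $k$ be the least positive integer with $2^k>(1+2Sk/\gamma^2)^S$, so that $S<k=O(S\log(S/\gamma))$. Set $\eta=\gamma/(7\sqrt{2k})$.

We allow at most $Hk$ rounds, and every batch of episodes is fresh. Each of the at most $4H$ simultaneous concentration statements used in a round is given failure probability $\delta'=\delta/(4H^2k)$. We work on the event that they all hold.

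Below we implement step 3 so that the following hold for each round $t$ and each $h$. Here $x_\tau$, $\ell_\tau$ and $e_h$ refer to $(\theta_t,\pi_t)$.

1. The model $\theta^*$ is kept.
2. If $h=1$, every kept model satisfies $D_1(\theta,\mu^\theta;\theta^*,\mu^*)\le14\eta$.
3. If $e_h\ge\alpha$, there is an $x$ with $\|x\|_1\le1$ and $N_h^{\theta_t}(x)\ge\gamma$, such that $N_h^\theta(x)\le7\eta$ for every kept model $\theta$.

**These properties suffice.** By property 1, a returned policy has suboptimality at most $\epsilon/8+3\epsilon/4+\epsilon/8=\epsilon$.

Suppose that round $t\ge2$ does not return a policy. Then $V^{\theta_t}(\pi_t)-V^*(\pi_t)>5\epsilon/8$. By property 2 for round 1, the first term in Lemma 7 is at most $14\Lambda\eta\le\epsilon/8$. Hence $e_h\ge\alpha$ for some $h$. The sets $\Theta_t$ decrease, so property 3 and Lemma 8 show that each $h$ occurs in fewer than $k$ rounds. The algorithm therefore returns within $(H-1)(k-1)+2\le Hk$ rounds.

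Step 2 costs $\tilde O(\epsilon^{-2})$ episodes per round. We will see that step 3 costs $\tilde O(\mathcal C\,\Gamma_m(\eta)\eta^{-2-d/\beta})$ episodes for each pair $(t,h)$. There are at most $H^2k$ such pairs, and $1/\eta=\tilde O(1/\epsilon')$. Since $\log(1/\eta)\le C\log(1/\epsilon')$, replacing $\Gamma_m(\eta)$ by $\Gamma_m(\epsilon')$ only changes its constant. This gives the stated bound.

#### Case (a): a finite class

For each ordered pair $(\theta,\theta')$ of models, form the following query. It follows $\pi_t$ before step $h$. After the prefix $\tau$, it runs a test attaining $D_h(\theta,x^\theta_\tau;\theta',x^{\theta'}_\tau)$.

By Corollary 2 with $w\equiv1$, all $|\Theta|^2$ queries can be estimated within $\eta$ at the stated cost. Keep the models whose values are within $\eta$ of all the estimates. Property 1 holds. For a kept model $\theta$, the query for $(\theta,\theta^*)$ gives
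$$\sum_\tau N_h^\theta(x_\tau)\le\sum_\tau D_h(\theta,x_\tau^\theta;\theta^*,x_\tau)\le2\eta.\tag{4}$$
For $h=1$, this is property 2.

For property 3, let $Z=\{\sum_\tau w_\tau x_\tau:|w_\tau|\le1\}$. Choose a basis $z_1,\dots,z_r\in Z$ of its span with maximal absolute determinant. By Cramer's rule, the coordinate functionals $c_i$ are bounded by 1 on $Z$. Taking $w_\tau=\operatorname{sign}c_i(x_\tau)$ shows that $\sum_\tau|c_i(x_\tau)|\le1$. Therefore
$$\alpha\le e_h\le\sum_\tau N_h^{\theta_t}(x_\tau)\le\sum_{i=1}^rN_h^{\theta_t}(z_i).$$
Some $x=z_i$ thus has $N_h^{\theta_t}(x)\ge\alpha/S\ge\gamma$. Since $x\in Z$, we have $\|x\|_1\le1$, and (4) gives $N_h^\theta(x)\le2\eta$ for every kept model.

#### Case (b): an unknown model

Set $\rho=\alpha^2/(4S)$ and $\zeta=\alpha/(8\sqrt S)$. Then $\zeta\ge\eta$ and $\rho\ge S^2\eta^2$. We pad vectors with zeros to length $S$.

**A regression class.** Let $\mathcal N$ be a finite set of smooth models that approximates every smooth model on steps $h,\dots,h+m$. We require accuracy $\zeta/(2m+1)$ in $\ell_1$ for each transition law, uniformly in the action, and for each emission law. By Assumption 1, each transition matrix is approximated by a piecewise polynomial on $C(m/\zeta)^{d/\beta}$ cubes. Rounding the coefficients shows that we can take
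$$\log|\mathcal N|=\tilde O\big(mS^2(m/\zeta)^{d/\beta}+mS|\mathcal O|\big).$$
Replacing one factor of (2) at a time shows that some $\bar\theta\in\mathcal N$ satisfies $\|u^{\bar\theta}-u^*\|_\infty\le\zeta$ for all tests of length $m+1$ at step $h$.

Let $\mathcal F$ consist of the functions
$$F(\tau',\tau)=\operatorname{clip}_{[-1,1]}\big(\langle\ell^{\theta'}_{\tau'},\,Q\,\ell^{\theta'}_\tau\rangle\big).$$
Here $\theta'\in\mathcal N$, and $Q$ is an $S\times S$ matrix whose entries are multiples of $\rho/(8S^2)$ in $[-2/\alpha,2/\alpha]$. Then $\log|\mathcal F|$ obeys the same bound as $\log|\mathcal N|$.

One regression sample uses two episodes of $\pi_t$. The first supplies a prefix $\tau'$. In the second, after its own prefix $\tau$, we run the test $\ell_{\tau'}$ and record the payoff $y\in[-1,1]$. With $q_\tau=x_\tau/\|x_\tau\|_1$, we have
$$M(\tau',\tau):=\mathbb E[y\mid\tau',\tau]=\langle\ell^*_{\tau'},q_\tau\rangle,\qquad\mathbb E\,M(\tau,\tau)=e_h.$$

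**The class contains a useful predictor.** We claim that if $e_h\ge\alpha$, then some $F_0\in\mathcal F$ satisfies
$$\mathbb E[2F_0M-F_0^2]\ge\rho/2.\tag{5}$$
Write $\varphi_\tau=\ell_\tau^{\bar\theta}$ and $\Sigma=\mathbb E\,\varphi_\tau\varphi_\tau^\top$. Define $\kappa(\tau',\tau)=\varphi_{\tau'}^\top(\Sigma+\rho I)^{-1}\varphi_\tau$. Since $\tau$ and $\tau'$ are independent, $\mathbb E\kappa^2\le S$ and
$$\mathbb E\big[\langle\varphi_{\tau'},q_\tau\rangle\,\kappa\big]=\mathbb E\langle q_\tau,\varphi_\tau\rangle-\rho\,\mathbb E\big[q_\tau^\top(\Sigma+\rho I)^{-1}\varphi_\tau\big].$$
The first term on the right is at least $\alpha-\zeta$. Since $\|q_\tau\|_2\le1$, the second has absolute value at most
$$\rho\sqrt{\operatorname{tr}\big(\Sigma(\Sigma+\rho I)^{-2}\big)}\le\sqrt{\rho S}/2=\alpha/4.$$
Replacing $\langle\varphi_{\tau'},q_\tau\rangle$ by $M$ on the left costs at most $\zeta\sqrt S=\alpha/8$. Hence $\mathbb E[M\kappa]\ge\alpha/2$.

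It follows that $F=\alpha\kappa/(2S)$ satisfies $\mathbb E[2FM-F^2]\ge\rho$. The entries of its matrix are bounded by $\alpha/(2S\rho)=2/\alpha$. Clipping cannot decrease $2FM-F^2=M^2-(M-F)^2$, because $|M|\le1$. Rounding the matrix then changes $F$ by at most $\rho/8$, and the objective by at most $\rho/2$. This proves (5).

**Finding a predictor.** Let $\hat F\in\mathcal F$ maximize the empirical mean of $2Fy-F^2/2$ over $C\rho^{-1}\log(2|\mathcal F|/\delta')$ samples. This takes $\tilde O(m^{1+d/\beta}|\mathcal O|\eta^{-2-d/\beta})$ episodes, which is within the stated cost.

We have $|2Fy-F^2/2|\le\frac52|F|$. By Bernstein's inequality, each empirical mean is therefore within $\frac14\mathbb EF^2+\rho/8$ of its expectation. If $e_h\ge\alpha$, comparing $\hat F$ with $F_0$ gives
$$\mathbb E\big[2\hat FM-\tfrac14\hat F^2\big]\ge\mathbb E\big[2F_0M-\tfrac34F_0^2\big]-\rho/4\ge\rho/4.\tag{6}$$

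Let $\mathcal W$ consist of the constant function 1 and the functions $\hat F(\tau',\cdot)$ for $\tau'\in\mathcal O^{h-1}$. For $w\in\mathcal W$, put
$$x_w^\theta=\sum_\tau w(\tau)x^\theta_\tau,\qquad\sigma_w^2=\mathbb Ew^2+\rho.$$
By (6), there is a $\tau'$ such that $w=\hat F(\tau',\cdot)$ satisfies $\langle\ell^*_{\tau'},x_w^*\rangle\ge\sigma_w^2/8$. By Lemma 7, the vector $x=x_w^*/\sigma_w$ then satisfies
$$\|x\|_1\le1,\qquad N_h^{\theta_t}(x)\ge\sigma_w/8\ge\sqrt\rho/8\ge\gamma.\tag{7}$$

**Elimination.** Let $\mathcal U$ be the set of tests of length $m+1$ with payoffs $\pm1$ and actions on a grid. By (3), we can choose the grid so that rounding the actions of any test changes $u^\theta$ by at most $\eta\sqrt\rho$ in $\ell_\infty$, for all $\theta\in\Theta$, and so that $\log|\mathcal U|=\tilde O(|\mathcal O|^{m+1})$.

For each $(w,u)\in\mathcal W\times\mathcal U$, form the query that follows $\pi_t$, runs $u$ at step $h$, and multiplies the payoff by $w(\tau)$. Its value in $\theta$ is $\langle u^\theta,x_w^\theta\rangle$. The logarithm of the number of queries is $\tilde O(\mathcal C)$, and $\sigma_w\ge\eta$. Corollary 2 therefore estimates each query within $\eta\sigma_w$ at the stated cost.

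Let $\hat\sigma_w^2$ be $\rho$ plus the empirical mean of $w^2$ on the same episodes. Since $\rho\ge\eta^2$, Bernstein's inequality gives $\hat\sigma_w/\sigma_w\in[\frac12,2]$ for all $w\in\mathcal W$. Keep the models whose values are within $2\eta\hat\sigma_w$ of all the estimates. Property 1 holds, and each kept model is within $5\eta\sigma_w$ of the truth on each query.

The maximum defining $D_h$ is attained with payoffs $\pm1$, and $\|x_w^\theta\|_1\le1$ for every $\theta$. Hence every kept model satisfies
$$D_h(\theta,x_w^\theta;\theta^*,x_w^*)\le5\eta\sigma_w+2\eta\sqrt\rho\le7\eta\sigma_w.$$
Taking $h=1$ and $w\equiv1$ gives property 2. Taking the $w$ in (7) and dividing by $\sigma_w$ gives property 3. ∎

### 7.4 Sample Complexity Lower Bounds: Proof of Theorem 5

Our models have $H=m+1$ and a single initial state, so Assumption 2 holds with $\Lambda=1$. All observations are 0 except the last, which is the return. An episode amounts to choosing $a\in[0,1]^{dm}$ and seeing a Bernoulli variable with mean $\frac12+g_z(a)$. Here $z$ indexes the model, and $0\le g_z\le g_z(z)=G\le\frac14$.

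**A testing bound.** Let $z$ be uniform on the index set, and suppose that $\nu:=\sup_a\mathbb E_z\,g_z(a)^2\le G^2/16$. Compare with the null model $g\equiv0$. In one episode, the Kullback–Leibler divergence from the null model to model $z$ is $-\frac12\log(1-4g_z^2)\le4g_z^2$. By the chain rule and Pinsker's inequality, the average total variation distance after $n$ episodes is at most $\sqrt{2n\nu}$.

Under the null model, the output is independent of $z$. By Markov's inequality, it is $G/2$-optimal for model $z$ with probability at most $4\nu/G^2\le\frac14$. Jensen's inequality extends this to randomized outputs. For $\epsilon\le G/2$, success with probability $2/3$ therefore requires
$$n\ge1/(12\nu).\tag{8}$$

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals 1 when $\|a\|_\infty\le\frac12$ and 0 when $\|a\|_\infty\ge1$. Let $z=(z_1,\dots,z_m)$ be uniform on $\{0,2^{-J},\dots,1-2^{-J}\}^{dm}$. For every $a_t$ and every $j\le J$,
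$$\Pr\big(\|a_t-z_t\|_\infty<2^{-j}\big)\le2^d2^{-jd}.\tag{9}$$

**Part (a).** Put $\psi_j(a)=2^{-\beta j}\psi(2^ja)$ and $r=\lceil\beta\rceil-1$. We claim that every partial derivative $\partial$ of order $r$ satisfies
$$\sum_{j\ge0}|\partial\psi_j(a)-\partial\psi_j(b)|\le C\|a-b\|_\infty^{\beta-r}.\tag{10}$$
If $\beta$ is not an integer, the $j$th term is at most $C2^{-j(\beta-r)}\min(1,2^j\|a-b\|_\infty)$, and we sum two geometric series. If $\beta$ is an integer, the derivatives of order $\beta$ of the $\psi_j$ are uniformly bounded and are nonzero only on disjoint annuli. Integrating them along the segment from $a$ to $b$ gives (10).

The latent state is either a counter in $\{0,\dots,J\}$, which starts at 0, or an absorbing dead state. At step $t$, counter $i$ moves to $i+j$ with probability $c_0\psi_j(a_t-z_t)$, for $0\le j\le J-i$. Otherwise it dies. By (10) and Taylor's theorem, these are valid transitions satisfying Assumption 1 when $c_0$ is a small constant.

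The last observation has mean $\frac34$ if the counter equals $J$, and mean $\frac12$ otherwise. Thus
$$g_z(a)=\tfrac14c_0^m2^{-\beta J}\sum_{|\mathbf j|=J}\prod_{t=1}^m\psi\big(2^{j_t}(a_t-z_t)\big),\qquad G=\tfrac14c_0^mB_J2^{-\beta J}.$$
If $|\mathbf j|=|\mathbf j'|=J$, then $\sum_t\max(j_t,j_t')=J+\|\mathbf j-\mathbf j'\|_1/2$. So (9) gives
$$\nu\le C^m2^{-(2\beta+d)J}\sum_{|\mathbf j|=|\mathbf j'|=J}2^{-d\|\mathbf j-\mathbf j'\|_1/2}\le C^mB_J2^{-(2\beta+d)J}.$$

Take the largest $J$ with $G\ge2\epsilon$. For fixed $m$ and $\epsilon\to0$, we have $J\asymp\log(1/\epsilon)$, $B_J\asymp J^{m-1}$, $2^{\beta J}\asymp B_J/\epsilon$ and $\nu/G^2\to0$. By (8),
$$n\ge c_m\,\epsilon^{-2-d/\beta}B_J^{1+d/\beta}.$$
The class has $S=J+2$ and $\log_2|\Theta|=mdJ$.

**Part (b).** Use two states, alive and dead. At step $t$ the process stays alive with probability $\psi(2^J(a_t-z_t))$. The last observation has mean $\frac12+G$ if the process is alive, and mean $\frac12$ otherwise, where $G=c_m2^{-\beta J}$. For small $c_m$, the function $g_z(a)=G\prod_t\psi(2^J(a_t-z_t))$ is jointly $\beta$-Hölder with constant 1. By (9), $\nu\le G^22^{dm}2^{-dmJ}$. Taking the largest $J$ with $G\ge2\epsilon$ and applying (8) proves the claim. ∎

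### 7.5 Regret Lower Bound: Proof of Theorem 6

**Construction.** Let $k=\lceil\log_2T\rceil$ and $H=k+2$. A model is indexed by a point $z\in\{0,2^{-J},\dots,1-2^{-J}\}^d$ and a password $\omega\in\{0,1\}^k$. From a single initial state, the first action leads to a *good* state with probability $p_z(a_1)=c_0\psi_J(a_1-z)$, and otherwise to a *bad* state. We also include a null model with $p\equiv0$.

At each of the next $k$ steps, the action selects one of three options: enter 0, enter 1, or exit. The probabilities of the options form a fixed smooth partition of unity, and each equals 1 at some action. Assumption 1 then holds when $L$ is a large enough constant.

Entering the correct password bit preserves the state, and entering the wrong bit makes it bad. Exiting leads to one of two absorbing states, which display their own labels. The first of these has probability $\frac34$ from the good state and $\frac12$ from the bad state.

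The good and bad states emit a blank symbol before step $H$. At step $H$ they emit the return, a Bernoulli variable with mean $\frac34$ or $\frac12$ respectively. After an exit, the return is 0.

A test of length 2 can observe, exit, and observe again. The inverse of $\begin{pmatrix}3/4&1/2\\1/4&1/2\end{pmatrix}$ has norm 5. Hence $\|x\|_1\le5\|x\|^\theta_{h,2}$, and Assumption 2 holds with $\Lambda=5$.

**Information.** All observations before an exit or step $H$ are blank, so an episode amounts to choosing an action sequence $a$. The exit time has the same law in every model. Let $\lambda_\omega(a)$ be the probability of entering $\omega$ given no exit, and set it to 0 if an exit is certain. Then $\sum_\omega\lambda_\omega(a)\le1$.

Given an exit, the displayed label has bias at most $p_z(a_1)/4$. Given no exit, the return has bias $p_z(a_1)\lambda_\omega(a)/4$. Put $G=c_02^{-\beta J}/4$. By (9),
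$$\nu:=\sup_{a_1}\mathbb E_z\big(p_z(a_1)/4\big)^2\le C2^{-(2\beta+d)J}.$$
Let $N$ be the expected number of exits in $T$ episodes under the null model. Averaged over uniform $(z,\omega)$, the divergence from the null model is at most $4\nu(N+T2^{-k})\le4\nu(N+1)$.

**Regret.** Suppose first that $\nu(N+1)>1/32$. The regret under the null model is $N/2$, which is at least $c2^{(2\beta+d)J}$ for large $J$.

Otherwise, the average total variation distance is at most $\frac14$. In each episode, the expectation of $\lambda_\omega(a)$ under model $(z,\omega)$, averaged over $(z,\omega)$, is then at most $2^{-k}+\frac14\le\frac12$. The optimal value is $\frac12+G$, while the value of $a$ is at most $\frac12+G\lambda_\omega(a)$. The average regret is therefore at least $TG/2$.

Choosing $2^J\asymp T^{1/(3\beta+d)}$ makes both bounds of order $T^{(2\beta+d)/(3\beta+d)}$. ∎
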